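# Sharp causal inference with imperfect instrumental variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instrument that is correlated with a latent confounder can still carry causal information. Miklin, Gachechiladze, Moreno and Chaves computed the measurement dependence needed to violate one given inequality, analytically for binary variables and numerically for some larger instruments. We give a complete system of inequalities for every level of dependence. It is necessary and sufficient, and the instrument, treatment and outcome may be discrete or continuous. For binary treatment and outcome it reduces to 25 explicit conditions, whatever the instrument. For a binary instrument we obtain sharp bounds on average causal effects with any bounded outcome, and a single confounder that minimizes both the $l_1$ dependence and the mutual information. We also derive exact formulas for the costs of the four non-binary inequalities previously treated numerically, and apply them to quantum violations.

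## I. Introduction

A correlation between a treatment $A$ and an outcome $B$ may come from a causal influence or from a hidden common cause $\Lambda$. An instrument $X$ helps to separate the two. If $X$ is independent of $\Lambda$ and acts on $B$ only through $A$, the observed distribution bounds the average causal effect (ACE) [2] and obeys the instrumental inequalities [3–5].

Independence is hard to guarantee. Miklin et al. [1] measure its failure by the $l_1$ distance $\mathcal M_{X:\Lambda}$ between the joint law of $(X,\Lambda)$ and the product of its marginals. For finite alphabets they show that the dependence needed to violate a linear inequality by $\alpha$ is convex and piecewise linear in $\alpha$. They compute it for two inequalities with binary variables, and ask what happens for continuous variables. Their adapted inequalities are necessary conditions. Which causal conclusions follow *exactly* from the full data and a bound on $\mathcal M_{X:\Lambda}$?

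For a perfect instrument the answer rests on the theorems of Strassen and Artstein [6]. It was developed in Refs. [7,8], and Song et al. [9] found the minimal system for finite alphabets. Explicit bounds for perfect binary instruments appear in Refs. [10,11]. Imperfect instruments have been studied through mixture models [12] and linear programming [13,14]. The closest recent work is by Diegert, Masten and Poirier [14], who allow continuous outcomes through infinite-dimensional linear programs. They constrain the dependence of a discrete instrument on each potential outcome separately. A bound on $\mathcal M_{X:\Lambda}$ constrains all potential outcomes jointly.

We prove four results.

1. Theorem 2 characterizes all counterfactual distributions compatible with the data and a given dependence. It covers continuous variables.
2. Theorem 3 gives the sharp causal bounds for a binary instrument. For binary variables they strictly improve the adapted bound of Ref. [1].
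3. Theorem 4 gives the informational cost of any data with a binary instrument.
4. Theorem 6 solves the four non-binary problems of Ref. [1] for every distribution of the instrument.

Section II fixes the model and recalls the earlier formulas. Section III contains the results and their proofs. Section IV treats quantum violations, and Sec. V describes what remains open.

**Notations:** $P$ is the law of $(X,A,B)$, $\pi$ is the law of $X$, and $P_x$ is the law of $(A,B)$ given $X=x$. For discrete variables we write $p(a,b|x)$ and $\pi_x$, and assume $\pi_x>0$. The norm $\|r\|$ is the total mass of $|r|$, which is the $l_1$ norm in the discrete case. We put $z^{\pm}=\max(\pm z,0)$. The symbols $\wedge,\vee$ denote the minimum and maximum of measures.

## II. Instrumental models, inequalities and causal bounds

The variables $X,A,B$ take values in Polish spaces $\mathcal X,\mathcal A,\mathcal B$. Let $\mathcal G$ be a Polish space of response functions $g:\mathcal A\to\mathcal B$ such that $(a,g)\mapsto g(a)$ is continuous. For a discrete treatment we take $\mathcal G=\mathcal B^{\mathcal A}$, which imposes no restriction. For a dose in $[0,1]$ and a real outcome, one may take all continuous dose-response curves.

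A *model* consists of a latent variable $\Lambda$ in a Polish space, jointly distributed with $X$, and measurable equations

$$A=f(X,\Lambda),\qquad G=G(\Lambda)\in\mathcal G,\qquad B=G(A).$$

Independent local noise is included in $\Lambda$. The dependence of the model is

$$\mathcal M_{X:\Lambda}=\|P_{X\Lambda}-\pi\otimes P_\Lambda\|.$$

We write $\mu$ for the law of $G$ and $\nu_x$ for its law given $X=x$. The law $\mu$ determines the effect of every intervention on $A$. For binary $A,B$, we write $g$ as the word $g(0)g(1)$. Then $\mathrm{ACE}=|\Delta|$, where

$$\Delta=\mathbb E[G(1)-G(0)]=\mu(01)-\mu(10).$$

For binary $X,A,B$, Ref. [1] proves that violating Pearl's inequality $p(0,0|0)+p(0,1|1)\le1$ by $\alpha$ costs $\mathcal M_{X:\Lambda}=4\pi_0\pi_1\alpha$. For uniform $X$ it costs $1-h(\frac{1+\alpha}2)$ bits of mutual information, where $h$ is the binary entropy. The adapted causal bound of that paper is

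$$\mathrm{ACE}\ge 2p(0,0|0)+p(1,1|0)+p(0,1|1)+p(1,1|1)-2-\frac{2-\pi_0}{4\pi_0\pi_1}\mathcal M_{X:\Lambda}.\tag{1}$$

We first remove the part of $\Lambda$ that only selects the treatment.

**Observation 1.** *Every model satisfies $\mathcal M_{X:\Lambda}\ge\|P_{XG}-\pi\otimes\mu\|$. Every law of $(X,A,B,G)$ with $B=G(A)$ almost surely is produced by a model for which equality holds.*

*Proof.* The norm cannot increase under the map $(x,\lambda)\mapsto(x,G(\lambda))$. For the converse, take $\Lambda=(G,V)$ with $V$ uniform and independent of $(X,G)$. Use $V$ to draw $A$ from its conditional law given $(X,G)$. ∎

For finite alphabets, Ref. [1] takes as latent variable the pair of response functions $(f(\cdot,\Lambda),G)$. This pair is a function of $\Lambda$ and determines $G$, so the minimal dependence is the same in both formulations.

## III. Relaxing independence

### A. A complete system of inequalities

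Let $S\subseteq\mathcal X\times\mathcal G$ be Borel. A Borel set $E$ of observations *forces* $S$ if $(x,a,g(a))\in E$ implies $(x,g)\in S$, for all $x,a,g$. Define the *deficit*

$$D(S)=\sup\{P(E):E\text{ forces }S\}-(\pi\otimes\mu)(S).$$

A perfect instrument requires $D(S)\le0$. These are Artstein's inequalities.

Call a finite sequence of Borel sets $S_1,\dots,S_k$ a *ladder* if there are Borel sets $R_i\subseteq\mathcal G$ with

$$S_i\subseteq\mathcal X\times R_i\subseteq S_{i+1},\qquad 1\le i<k.$$

**Theorem 2.** *Let $P$ and $\mu$ be arbitrary and let $M\ge0$. A model with observed law $P$, response law $\mu$ and $\mathcal M_{X:\Lambda}\le M$ exists if and only if every ladder satisfies*

$$\sum_{i=1}^kD(S_i)\le\frac M2.\tag{2}$$

*Thus the least dependence compatible with $(P,\mu)$ is twice the supremum of these sums, and it is attained whenever it is finite.*

We use Kantorovich duality [15, Theorem 5.10(i)]. For a lower semicontinuous cost $c$ with values in $[0,\infty]$ on a product of Polish spaces, the minimal expected cost over couplings of $P$ and $\mu$ equals $\sup(\int u\,dP-\int v\,d\mu)$. The supremum is over bounded continuous $u,v$ with $u-v\le c$. Transport duality was used for identification in Ref. [16]. The rounding step below adapts the usual level-set proof of Strassen's theorem.

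*Proof. Necessity.* In a model, put $r=P_{XG}-\pi\otimes\mu$. Then $D(S)\le r(S)$, and $r(\mathcal X\times R)=0$ for every $R$. With $R_0=\emptyset$, the sets $S_i\setminus(\mathcal X\times R_{i-1})$ are pairwise disjoint. Since $r$ has total mass zero,

$$\sum_iD(S_i)\le\sum_i r\big(S_i\setminus(\mathcal X\times R_{i-1})\big)\le\tfrac12\|r\|\le\tfrac M2 .$$

*Sufficiency.* Suppose that no such model exists. Let $\Gamma$ be the set of couplings of $P$ and $\mu$ concentrated on the closed set $C=\{(x,a,b,g):g(a)=b\}$. It is convex and weakly compact. For $\gamma\in\Gamma$,

$$\tfrac12\|\gamma_{XG}-\pi\otimes\mu\|=\sup_y\Big[\int y\,d\gamma-\int y\,d(\pi\otimes\mu)\Big],$$

where $y$ ranges over continuous functions $\mathcal X\times\mathcal G\to[0,1]$.

If $\Gamma\neq\emptyset$, this lower semicontinuous function of $\gamma$ attains its minimum. By Observation 1 the minimum exceeds $M/2$. The bracket is affine and continuous in each argument, so the minimax theorem [17] gives a single $y$ with

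$$\inf_{\gamma\in\Gamma}\int y\,d\gamma-\int y\,d(\pi\otimes\mu)>\frac M2 .$$

If $\Gamma=\emptyset$, this holds with $y=0$, because the infimum is $+\infty$.

Apply duality to the cost equal to $y$ on $C$ and $+\infty$ elsewhere. We obtain bounded continuous $u,v$ such that $z(x,g)=y(x,g)+v(g)$ satisfies

$$u(x,a,g(a))\le z(x,g),\qquad v(g)\le z(x,g)\le v(g)+1,\tag{3}$$

$$\int u\,dP-\int z\,d(\pi\otimes\mu)>\frac M2.$$

Adding a common constant, assume $u,v,z\ge0$. Since $\int_0^1\lfloor s+\theta\rfloor\,d\theta=s$ for every real $s$, some $\theta\in[0,1)$ satisfies

$$\int\lfloor u+\theta\rfloor\,dP-\int\lfloor z+\theta\rfloor\,d(\pi\otimes\mu)>\frac M2.\tag{4}$$

For integers $j\ge1$ put

$$E^j=\{u+\theta\ge j\},\qquad S^j=\{z+\theta\ge j\},\qquad R^j=\{v+\theta\ge j\}.$$

These sets are empty for $j$ larger than some $k$. By (3), $E^j$ forces $S^j$, and $S^{j+1}\subseteq\mathcal X\times R^j\subseteq S^j$. Hence $S^k,\dots,S^1$ is a ladder. The left side of (4) equals $\sum_j[P(E^j)-(\pi\otimes\mu)(S^j)]$, which is at most $\sum_jD(S^j)$. So (2) fails. ∎

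When $A$ and $B$ are finite, the number of conditions does not depend on the instrument. Put

$$e_{ab}=\{g:g(a)=b\},\qquad D_x(T)=\sum_{(a,b):\,e_{ab}\subseteq T}p(a,b|x)-\mu(T).$$

For binary $A,B$ we call the four sets $e=e_{ab}$ *edges*, and abbreviate

$$u_e=p(a,b|X)-\mu(e),\qquad t_g=\mu(g)-p(0,g(0)|X)-p(1,g(1)|X).$$

**Corollary 2.1.** *Let $A,B$ be finite and $X$ arbitrary. The law $\mu$ is compatible with $P$ and dependence at most $M$ if and only if $\mathbb E D_X(T)\le0$ for all $T\subseteq\mathcal G$, and*

$$\sum_{i=1}^k\mathbb E\max_{R_{i-1}\subseteq T\subseteq R_i}D_X(T)\le\frac M2\tag{5}$$

*for all chains $\emptyset=R_0\subsetneq\dots\subsetneq R_k=\mathcal G$.*

*For binary $A,B$, this reduces to 25 conditions. Eight are $\mathbb Eu_e\le0$ and $\mathbb Et_g\le0$. The other 17 say that each of the following has expectation at most $M/2$:*

$$\begin{aligned}
&\max\{0,\ \max_e u_e,\ \max_g t_g\},\\
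&u_e^++\max\{0,\ u_e,\ \max_{g\notin e}t_g\}&&\text{for each }e,\\
&t_g^++\max\{0,\ t_g,\ \max_{e\not\ni g}u_e\}&&\text{for each }g,\\
&u_e^++t_g^++\max\{u_e,t_g\}&&\text{for each pair with }g\notin e.
\end{aligned}$$

*Proof.* We have $D(S)=\mathbb ED_X(S_X)$, where $S_x$ is the section of $S$ at $x$. Once the $R_i$ are fixed, all sections can be optimized separately. So (2) is equivalent to (5) for weakly increasing chains. A repeated set $R$ contributes $\mathbb ED_X(R)$ and may be repeated arbitrarily often. This forces $\mathbb ED_X(R)\le0$, after which repetitions can be deleted.

In the binary case, suppose $R_1$ contains no edge. Then the first term of (5) is zero, and deleting $R_1$ cannot lower the sum. We may therefore assume that every $R_i$ with $i\ge1$ is an edge, a set $\mathcal G\setminus\{g\}$, or $\mathcal G$. The remaining chains are

$$(\emptyset,\mathcal G),\quad(\emptyset,e,\mathcal G),\quad(\emptyset,\mathcal G\setminus\{g\},\mathcal G),\quad(\emptyset,e,\mathcal G\setminus\{g\},\mathcal G).$$

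Now $D_X(e)=u_e$, $D_X(\mathcal G\setminus\{g\})=t_g$ and $D_X(\emptyset)=D_X(\mathcal G)=0$. All other sets have $D_X\le0$. Substitution gives the list. ∎

At $M=0$ we recover the known characterization $D_X(T)\le0$ almost surely [7–9]. For $M>0$ and binary $A,B$, the sharp range of $\Delta$ is the range of $\mu(01)-\mu(10)$ on this explicit convex subset of a tetrahedron. This holds even for a continuous instrument.

**Remark (no fixed ladder length suffices).** Let $X$ be a uniform bit and $A$ binary. For $n\ge2$, let $\mu$ be uniform on the functions $g_j=(\lfloor j/2\rfloor,\lceil j/2\rceil)$, $0\le j\le n$. Let $o_j$ be the observation $(a,b)$ shared by $g_{j-1}$ and $g_j$. Define $P_x$ on $\{o_1,\dots,o_n\}$ by

$$(n+1)P_x\{o_1,\dots,o_{j-1}\}=j+\tfrac12(-1)^{j+x},\qquad 2\le j\le n.$$

A law $\nu_x$ on the $g_j$ can produce $P_x$ exactly when

$$P_x\{o_1,\dots,o_{j-1}\}\le\nu_x\{g_0,\dots,g_{j-1}\}\le P_x\{o_1,\dots,o_j\},\qquad1\le j\le n.$$

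Write the middle term as $(j+\zeta_j^x)/(n+1)$. The choice $\zeta^x_j=\frac12$ is allowed and lies at $l_1$ distance $1/(n+1)$ from $\mu$. Hence $2D(S)\le1/(n+1)$ for every $S$.

Response law $\mu$ requires $\zeta^1=-\zeta^0$, which $\zeta^x_j=\frac12(-1)^{j+x}$ achieves. It also forces $(-1)^j\zeta^0_j\ge\frac12$ for $2\le j\le n$. So every such model has dependence at least $\|\nu_0-\mu\|\ge(n-1)/(n+1)$. A ladder certifying this needs at least $n-1$ sets.

### B. Sharp causal bounds for a binary instrument

Let $X$ be binary, $A$ finite and $B$ arbitrary. Write the dependence bound as $M=4\pi_0\pi_1\delta$, with $\delta\ge0$. The largest violation of Pearl's inequalities is

$$\alpha=\max_a\alpha_a,\qquad\alpha_a=(P_0\vee P_1)(A=a)-1.$$

We bound

$$\Theta=\sum_a\mathbb E\,\varphi(a,G(a)),$$

where $\varphi\ge0$ is bounded and measurable, and each $\varphi(a,\cdot)$ has a zero. For $\mathcal B=[0,1]$ or $\{0,1\}$, take $\varphi(1,b)=b$, $\varphi(0,b)=1-b$, and $\varphi=0$ for other treatments. This gives $\Theta=1+\Delta$. Exchanging the roles of the two treatments gives $1-\Delta$, and hence the upper bound.

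**Theorem 3.** *A model for $P$ with $\mathcal M_{X:\Lambda}\le4\pi_0\pi_1\delta$ exists if and only if $\delta\ge\alpha$. In that case the minimum of $\Theta$ over these models is attained and equals*

$$\mathbb E\varphi(A,B)+\sup\Big\{t(1-\delta)-\int\eta_0\,dP_0-\int\eta_1\,dP_1-\int(t-\eta_0-\eta_1)^+\,d(P_0\wedge P_1)\Big\}.\tag{6}$$

*The supremum is over $a_*\in\mathcal A$ and real numbers $\lambda_0,\lambda_1,\kappa$ with $\kappa\ge0$ and $t:=\lambda_0+\lambda_1-\kappa\ge0$. Here*

$$\eta_x(a,b)=\big(\lambda_x-\kappa\mathbf 1_{a=a_*}-\pi_{1-x}\varphi(a,b)\big)^+.$$

Three real parameters therefore suffice even for a continuous outcome. We couple observations from the two values of $X$, as Refs. [18,19] do to test perfect instruments. Here the coupling is partial and carries a cost.

*Proof. Step 1: reduction to matchings.* By Observation 1, the dependence bound amounts to $\frac12\|\nu_0-\nu_1\|\le\delta$. Call a triple $(c,s_0,s_1)$ of nonnegative measures on $\mathcal A\times\mathcal B$ a *matching* if

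$$c+s_x\le P_x,\qquad\|s_0\|=\|s_1\|=:\sigma,\qquad\|c\|+\sigma\ge1-\delta,\tag{7}$$

$$\xi_a:=s_0(A=a)+s_1(A=a)-\sigma\le0\quad\text{for all }a.\tag{8}$$

Its cost is $\pi_1\int\varphi\,ds_0+\pi_0\int\varphi\,ds_1$.

Given a model, couple $G_x\sim\nu_x$ so that $G_0=G_1$ with probability at least $1-\delta$. Draw $O_x$ from the law of $(A,B)$ given $X=x$ and $G=G_x$. On the event $G_0=G_1$, the two observations are either identical or have different treatments. Let $c$ be their common sub-probability law in the first case, and $s_0,s_1$ their sub-probability laws in the second. This is a matching.

We always have $\sum_a\varphi(a,G_x(a))\ge\varphi(O_x)$. In the second case this sum is at least $\varphi(O_0)+\varphi(O_1)$. Hence $\Theta\ge\mathbb E\varphi(A,B)+\text{cost}$.

Conversely, (8) is Hall's condition for coupling $s_0$ and $s_1$ so that the treatments differ. Pair the mass $c$ with itself. Give each pair one response function that agrees with both observations, and give each unpaired observation its own response function. Set all unspecified coordinates to zeros of $\varphi$. The resulting laws $\nu_x$ share mass at least $1-\delta$, and $\Theta=\mathbb E\varphi(A,B)+\text{cost}$.

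*Step 2: feasibility.* The law of $G(a)$ under $\nu_x$ dominates $P_x(A=a,B\in\cdot)$. Therefore

$$1+\alpha_a\le\|\nu_0\vee\nu_1\|=1+\tfrac12\|\nu_0-\nu_1\|\le1+\delta.$$

For the converse, note that $\xi_a+\xi_{a'}\le0$ whenever $a\ne a'$ and $\|s_0\|=\|s_1\|$. Start from $c=P_0\wedge P_1$ and $s_x=P_x-c$. If all $\xi_a\le0$, we are done. Otherwise one $a$ has $\xi_a=\alpha_a+c(A\ne a)>0$.

Move mass $\min\{\xi_a,c(A\ne a)\}$ of $c$, taken from $A\ne a$, into both $s_0$ and $s_1$. Now $\xi_a=\alpha_a^+$. Delete mass $\alpha_a^+$ at $A=a$ from each $s_x$, which is possible because $\xi_a\le s_x(A=a)$. Then $\xi_a=0$, so all of (8) holds. The paired mass is $1-\alpha_a^+\ge1-\delta$.

*Step 3: one constraint suffices.* The densities of matchings form a weak-* compact subset of $L^\infty(P_0+P_1)^3$. So the least cost $W$ is attained. Let $W_a\le W$ be the least cost when only the constraint $\xi_a\le0$ is kept in (8).

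Suppose $W_a<W$ for all $a$. The triples satisfying (7) with cost below $W$ then form a nonempty convex set. It is covered by the pairwise disjoint, relatively open sets $\{\xi_a>0\}$. Being connected, it lies in one of them. This contradicts $W_a<W$ for that $a$. Hence $W=\max_aW_a$.

*Step 4: duality.* The Lagrangian for $W_{a_*}$ is

$$\text{cost}+\kappa\big(s_0(A=a_*)+s_1(A=a_*)-\|s_0\|\big)+t\big(1-\delta-\|c\|-\|s_0\|\big)+\lambda_1\big(\|s_0\|-\|s_1\|\big).$$

The set of nonnegative triples with $c+s_x\le P_x$ is compact and convex. By the minimax theorem, $W_{a_*}$ is the supremum over $\kappa,t\ge0$ and $\lambda_1\in\mathbb R$ of the minimum of the Lagrangian on this set.

Put $\lambda_0=t+\kappa-\lambda_1$. The minimum can be taken pointwise. Choose $s_x=P_x-c$ where $\eta_x>0$, and $s_x=0$ elsewhere. Then choose $c=P_0\wedge P_1$ where $t>\eta_0+\eta_1$, and $c=0$ elsewhere. The result is the expression in braces in (6). ∎

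For binary $A,B$ the optimization can be carried out. Write $a'=1-a$, $x'=1-x$, and

$$n_a^x=p(a,a|x),\qquad\bar n_a=\pi_0n_a^0+\pi_1n_a^1,\qquad k_{ax}=n_0^x+n_1^x+p(a,a'|x')-1.$$

**Corollary 3.1.** *For binary variables and $\delta\ge\alpha^+$, the sharp lower bound on $1+\Delta$ is the largest of the following 17 expressions, with $a,x\in\{0,1\}$:*

$$\begin{aligned}
L_1&=\bar n_0+\bar n_1,&L_4&=n_a^x+n_{a'}^{x'}-\delta,\\
L_2&=n_0^x+n_1^x-\pi_{x'}\delta,&L_5&=n_a^x+n_{a'}^{x'}+\pi_xk_{ax}-\delta,\\
L_3&=n_a^x+\bar n_{a'}-\pi_{x'}\delta,\qquad&L_6&=n_a^x+n_{a'}^{x'}+k_{ax}-(1+\pi_{x'})\delta.
\end{aligned}$$

*Proof.* The relabelings $x\mapsto x'$ and $(a,b)\mapsto(1-a,1-b)$ preserve $\Delta$ and permute the list. Put $d_a=n_a^0-n_a^1$.

*Validity.* Take $a=x=0$ and write $L_i=L_i^0-\tau_i\delta$. For a perfect instrument, $1+\Delta\ge L_i^0$. Indeed, $L_2^0,L_4^0,L_6^0$ and their relabelings are the Balke–Pearl bounds [2], and the others are convex combinations of these.

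Every model satisfies Manski's bound $1+\Delta\ge L_1$ [20], since $1+\Delta=\Pr[G(0)=0]+\Pr[G(1)=1]$. Moreover $L_i^0-L_1\le\tau_i$ for all data. For $i=2,3,4,5$ these differences are, respectively,

$$\pi_1(d_0+d_1),\quad\pi_1d_0,\quad\pi_1d_0-\pi_0d_1,\quad n_0^0-\pi_1n_0^1+\pi_0\big(n_1^1+p(0,1|1)-1\big),$$

and $L_6^0-L_5^0=\pi_1k_{00}\le\pi_1$.

Splitting off $\nu_0\wedge\nu_1$ writes our model as a mixture of a perfect-instrument model and another model of weight at most $\delta$. Both have instrument law $\pi$. By linearity, $1+\Delta\ge L_i^0-\tau_i\delta$.

*Attainment.* After relabeling we may assume

$$d_0\ge0,\qquad d_0+d_1\ge0,\qquad d_1\le p(0,1|1).$$

To see this, first relabel $x$ to make $d_0+d_1\ge0$. If one $d_a$ is negative, make it $d_1$. Otherwise use $d_0+d_1\le p(1,0|1)+p(0,1|1)$. Set

$$\delta_0=d_0+d_1^+,\qquad\delta_2=\big(d_0-d_1^--p(1,0|1)\big)^+,\qquad\delta_1=\delta_2+d_1^-.$$

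We build a matching, writing pairs of observations with the one from $X=0$ first. Observations $01$ and $10$ can be paired with themselves or each other at no cost. We do this last. Since $P_1$ has $d_0+d_1$ more of this mass than $P_0$, that amount may be used elsewhere.

First form as many pairs $(00,00)$ and $(11,11)$ as possible. With the free pairs counted, this leaves mass $\delta_0$ unpaired. Continue as follows, stopping once the unpaired mass is at most $\delta$.

1. Form mass $d_1^+$ of pairs $(11,01)$ and mass $\min\{d_0-d_1^-,p(1,0|1)\}$ of pairs $(00,10)$. The unit cost is $\pi_1$, and mass $\delta_1$ remains.
2. Form mass $d_1^-$ of pairs $(00,11)$. The unit cost is $1$, and mass $\delta_2$ remains.
3. Replace pairs $(11,11)$ by the two pairs $(00,11)$ and $(11,01)$. The unit cost is $1+\pi_1$.

If stage 3 is needed, there are enough pairs $(11,11)$, because

$$\delta_2-(n_1^1-d_1^-)=p(0,0|0)+p(0,1|1)-1\le\delta.$$

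There are also enough observations $01$. All of $p(1,0|1)$ is already used, and the total demand on $01$ and $10$ is at most $d_1^++p(1,0|1)+\delta_2=d_0+d_1$.

The resulting model has

$$1+\Delta=L_1+\pi_1(\delta_0-\delta)^++\pi_0(\delta_1-\delta)^++\pi_1(\delta_2-\delta)^+.$$

Use $k_{00}=d_0+d_1-p(1,0|1)$ and take $a=x=0$. This value is $L_1$ for $\delta\ge\delta_0$, and $L_2$ or $L_3$ for $\delta_1\le\delta<\delta_0$. It is $L_4$ or $L_5$ for $\delta_2\le\delta<\delta_1$, and $L_6$ for $\delta<\delta_2$. ∎

The right side of (1) is $L_6-1$ with $a=x=0$. The families $L_3$ and $L_5$ are redundant at $\delta=0$, so adapting the Balke–Pearl bounds one at a time misses them.

For example, take uniform $X$, $M=2/5$, and

$$p(0,0|0)=1,\qquad p(0,1|1)=\tfrac15,\qquad p(1,0|1)=p(1,1|1)=\tfrac25.$$

Equation (1) gives only $\mathrm{ACE}\ge0$, and $L_2,L_4,L_6$ give no more. The sharp bound, supplied by $L_5$, is $\mathrm{ACE}\ge1/10$.

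### C. Informational cost

Keep $X$ binary, $A$ finite and $B$ arbitrary. If $\alpha\le0$, Theorem 3 gives a perfect-instrument model.

Otherwise fix $a$ with $\alpha_a>0$. Let $f_x$ be the density of $P_x(A=a,B\in\cdot)$ with respect to a common measure. Since $\int f_x\le1<\int\max(f_0,f_1)$, there are $c_0,c_1\in[0,1)$ for which

$$q_0=\max(f_0,c_0f_1),\qquad q_1=\max(f_1,c_1f_0)$$

are probability densities. This is Huber's least favorable pair from robust testing [21]. Its optimality, recalled below, is his. Our addition is that it extends to a model of the entire observed law at no further cost.

**Theorem 4.** *If $\alpha>0$, there is a model for $P$ with latent variable $\Lambda^*$ such that, in every other model for $P$, some Markov kernel applied to $\Lambda$ alone produces the joint law of $(X,\Lambda^*)$. In particular, for every $\pi$,*

$$\min I(X;\Lambda)=\sum_x\pi_x\int q_x\log\frac{q_x}{\pi_0q_0+\pi_1q_1}.\tag{9}$$

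*The same model minimizes every dependence measure that obeys data processing.*

*Proof.* Let $Z$ have density $q_x$ given $X=x$. Independently of $(X,Z)$ and of each other, draw $(A_x,B_x)\sim P_x(\cdot\mid A\ne a)$ for $x=0,1$, and a uniform variable $V$. If the conditioning event is null, use any constant. Let $\Lambda^*=(Z,A_0,B_0,A_1,B_1,V)$.

Set $G(a)=Z$. Set all other coordinates of $G$ to $B_0$ if $f_1(Z)>f_0(Z)$, and to $B_1$ otherwise. Given $X=x$, use $V$ to choose $A=a$ with probability $f_x(Z)/q_x(Z)$, and $A=A_x$ otherwise. The second case occurs only where $q_x>f_x$, and hence where $f_{1-x}>f_x$. There $G(A_x)=B_x$. So the model reproduces $P$.

In any other model, the law $Q_x$ of $G(a)$ given $X=x$ dominates $f_x$. We identify densities with their measures. Blackwell's theorem for pairs of distributions [22] states that a kernel maps $(Q_0,Q_1)$ to $(q_0,q_1)$ if

$$\sup_S\,[Q_0(S)-tQ_1(S)]\ge\int(q_0-tq_1)^+\qquad\text{for all }t\ge0.$$

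We have $q_0\ge c_0q_1$ and $q_1\ge c_1q_0$. So the right side is $1-t$ if $t<c_0$, and is $0$ if $tc_1\ge1$. In these cases take $S=\mathcal B$ and $S=\emptyset$, respectively.

For the remaining $t$, take $S=\{q_0>tq_1\}$. On $S$ we have $q_0>c_0f_1$, so $q_0=f_0$. Off $S$ we have $q_1=f_1$, since otherwise $0<f_0\le q_0\le tc_1f_0<f_0$. Hence $Q_0(S)\ge q_0(S)$ and $Q_1(S)\le1-q_1(S^c)=q_1(S)$, as required.

Apply the kernel to $G(a)$ and append the independent variables. Finally, $I(X;\Lambda^*)=I(X;Z)$ gives (9). ∎

For binary $B$, suppose $s=p(0,0|0)$ and $t=p(0,1|1)$ satisfy $s+t>1$. Then $q_0=(s,1-s)$ and $q_1=(1-t,t)$, so

$$\min I(X;\Lambda)=h\big(\pi_0s+\pi_1(1-t)\big)-\pi_0h(s)-\pi_1h(t).$$

Uniform $X$ and $s=t$ give the value of Ref. [1], which is of order $\alpha^2$. Uniform $X$ with $s=1$ and $t=\alpha$ has the same violation but costs $\alpha/2+O(\alpha^2)$ bits. The full data can therefore raise the cost by an unbounded factor.

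A least informative confounder need not exist for a ternary instrument. Take $p(0,0|0)=p(0,1|1)=p(1,0|2)=1$. The conditional law of $\Lambda$ at $x=2$ can be chosen equal to that at $x=0$, or equal to that at $x=1$. A variable obtainable from both models would have the same law at $x=0$ and $x=1$, which the data exclude.

### D. Beyond binary instruments

Let $A,B$ be binary. For $T\subseteq\mathcal G$ put

$$U_x(T)=\sum_{(a,b):\,e_{ab}\cap T\ne\emptyset}p(a,b|x).$$

Reference [1] studies numerically Bonet's inequality $I_2\le0$, the Kédagni–Mourifié inequality $I_3\le0$, and the causal bounds $\mathrm{ACE}\ge C_2$ and $\mathrm{ACE}\ge C_3$. Using normalization, their expressions become

$$\begin{aligned}
I_2&=1-U_0(00,01)-U_1(11)-U_2(10),\\
I_3&=1-U_0(11)-U_1(10)-U_2(00)-U_3(01),\\
C_2&=1-U_0(11)-U_1(00,10)-U_2(10),\\
C_3&=1-U_0(11)-2U_1(10)-U_2(00).
\end{aligned}\tag{10}$$

In each case $X$ takes the three or four values that appear. Put $w_x=1/\pi_x$.

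**Lemma 5.** *Given functions $\ell_x:\mathcal G\to\mathbb R$, let $c(x,y)=\max_g[w_x\ell_x(g)-w_y\ell_y(g)]$. Let $\rho$ be the largest mean of $c$ along a cycle through two or more distinct instrument values. Every model satisfies*

$$\sum_{x,g}\ell_x(g)\,[\mu(g)-\nu_x(g)]\le\tfrac12\rho\,\mathcal M_{X:\Lambda}.$$

*Proof.* The matrix $r(x,g)=\pi_x[\nu_x(g)-\mu(g)]$ has zero row and column sums. Send flow $|r(x,g)|$ from $x$ to $g$ if $r(x,g)<0$, and from $g$ to $x$ otherwise. This is a circulation, so it decomposes into simple cycles.

A cycle with flow $\epsilon$ through $n$ instrument values contributes $2n\epsilon$ to $\|r\|$. It contributes at most $n\epsilon\rho$ to the left side, which equals $-\sum w_x\ell_x(g)r(x,g)$. Finally, $\rho\ge0$ because $c(x,y)+c(y,x)\ge0$, and $\|r\|\le\mathcal M_{X:\Lambda}$. ∎

**Theorem 6.** *Fix $\pi$ and $0<\alpha\le1$. The least dependence that permits a violation by $\alpha$ is*

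$$\frac{4\alpha}{\max_{x\ne y}(w_x+w_y)}\quad\text{for }I_2\text{ and }I_3,$$

$$\frac{4\alpha}{\max\{w_0+2w_1,\ w_2+2w_1,\ w_0+w_2\}}\quad\text{for }C_3,$$

$$\max_{0\le\lambda\le1/2}\frac{2(\alpha-\lambda)}{\rho(\lambda)}\quad\text{for }C_2,$$

*where*

$$\rho(\lambda)=\max\Big\{\frac{(1-\lambda)w_0+w_1}2,\ \frac{(1-\lambda)w_0+(1-2\lambda)w_2}2,\ \frac{(1-\lambda)(w_0+w_1)+(1-2\lambda)w_2}3\Big\}.$$

*Proof.* Write each line of (10) as $1-\sum_xm_xU_x(T_x)$. Every model has $U_x(T_x)\ge\nu_x(T_x)$. For any law of $(X,G)$, equality can be arranged. Indeed, $T_x$ is a point or an edge, so for $g\notin T_x$ some treatment $a$ has $e_{a,g(a)}\cap T_x=\emptyset$. The constructions below use this choice of treatment.

Also, $\sum_xm_x\mu(T_x)$ equals $1$ for $I_2,I_3$ and $1-\Delta$ for $C_2,C_3$. Hence the violation is at most

$$\sum_xm_x[\mu(T_x)-\nu_x(T_x)].\tag{11}$$

Our choice of treatment gives equality, provided $\Delta\ge0$ in the case of a causal bound.

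*The cases $I_2,I_3,C_3$.* Take $\ell_x=m_x\mathbf 1_{T_x}$. Then $c(x,y)\le m_xw_x$, so $\rho$ is at most the average of the two largest numbers $m_xw_x$. Lemma 5 gives the lower bounds.

Let $x,y$ index these two numbers, and put $\epsilon=\alpha/(m_xw_x+m_yw_y)$. Choose $g_x\in T_x$ and $g_y\in T_y$. Let $\mu$ give them masses $\epsilon w_x$ and $\epsilon w_y$, and add the remaining mass to $01$.

In $\pi\otimes\mu$, move mass $\epsilon$ from $(x,g_x)$ to $(y,g_x)$, and from $(y,g_y)$ to $(x,g_y)$. Both marginals are preserved and the dependence is $4\epsilon$. The sets $T_x$ are disjoint, so (11) equals $\alpha$. For $C_3$ we also have $\Delta=1-\alpha\ge0$.

*The lower bound for $C_2$.* Take

$$\ell_0=(1-\lambda)\mathbf 1_{11},\qquad\ell_1=(1-\lambda)\mathbf 1_{00}+\mathbf 1_{10},\qquad\ell_2=(1-2\lambda)\mathbf 1_{10}.$$

Then $\ell_x\le\mathbf 1_{T_x}$ and $\sum_{x,g}\ell_x(g)\mu(g)=(1-\lambda)(1-\Delta)$. If $C_2-|\Delta|\ge\alpha$, the left side in Lemma 5 is at least

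$$(1-\lambda)(1-\Delta)-(1-C_2)\ge\alpha-\lambda.$$

Put $k_0=(1-\lambda)w_0$ and $k_2=(1-2\lambda)w_2$. The five cycles have these sums of $c$:

| Cycle | Sum |
|---|---|
| $(0,1)$ | $k_0+w_1$ |
| $(0,2)$ | $k_0+k_2$ |
| $(1,2)$ | at most $\max(w_1,k_2)$ |
| $(0,2,1)$ | $k_0+\max(w_1,k_2)$ |
| $(0,1,2)$ | $k_0+\max\{(1-\lambda)w_1+k_2,\ w_1\}$ |

The largest mean is $\rho(\lambda)$, which proves the lower bound.

*Attainment for $C_2$.* Put

$$\mathbf a=(w_0+w_1,\ w_0+w_2,\ w_0+w_1+w_2),\qquad\mathbf b=(w_0,\ w_0+2w_2,\ w_0+w_1+2w_2).$$

Minimize $F=2y_1+2y_2+3y_3$ over $\mathbf y\ge0$ with $\mathbf a\cdot\mathbf y=\alpha$ and $\mathbf b\cdot\mathbf y\le1$. This is feasible with $y_2=y_3=0$, and its value is positive.

The dual maximizes $s\alpha-s'$ subject to $s'\ge0$ and $s\mathbf a-s'\mathbf b\le(2,2,3)$. Setting $\lambda=s'/s$ gives $F_{\min}=\max_{0\le\lambda\le\alpha}(\alpha-\lambda)/\rho(\lambda)$. On $[\frac12,1]$ the first entry of $\rho$ is largest and the ratio decreases. So $2F_{\min}$ is the claimed value.

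For an optimal $\mathbf y$, set

$$\mu(11)=w_0(y_1+y_2+y_3),\quad\mu(10)=w_2(y_2+y_3),\quad\mu(00)=w_1y_3+(w_1y_1-\mu(10))^+.$$

Then $\mu(11)+\mu(00)+2\mu(10)=\max(\mathbf a\cdot\mathbf y,\mathbf b\cdot\mathbf y)\le1$. Putting the remaining mass on $01$ gives a probability law with $\Delta\ge0$. Starting from $\pi\otimes\mu$, change the value of $X$ as follows:

- At $g=11$, move $y_1+y_3$ from $0$ to $1$, and $y_2$ from $0$ to $2$.
- At $g=10$, move $y_2+y_3$ from $2$ to $0$.
- At $g=00$, move $y_3$ from $1$ to $2$.
- At $g\in\{00,10\}$, move a total of $y_1$ from $1$ to $0$.

The definition of $\mu$ makes these masses available, and both marginals are preserved. The dependence is at most $2F_{\min}$, and (11) equals $\mathbf a\cdot\mathbf y=\alpha$. ∎

The costs of $I_2,I_3,C_3$ are thus linear in $\alpha$ for every $\pi$. The cost of $C_2$ is $2\alpha/\rho(0)$ for $\alpha\le\frac12$, since $\mathbf b\le2\mathbf a$. It need not stay linear. For $\pi=(\frac12,\frac38,\frac18)$ the initial slope is $2/5$, whereas the cost at $\alpha=1$ is at least $6/11$.

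## IV. Quantum violations

An entangled common cause can violate these inequalities with an independent instrument [23]. Reference [1] reports quantum violations of $(\sqrt2-1)/2$ for $I_2$ and $C_2$, and $\sqrt2-1$ for $I_3$ and $C_3$. We take these values as given. All lie below $1/2$, so Theorem 6 gives their classical cost in closed form for every $\pi$.

For uniform $X$, the costs of $I_2$ and $I_3$ are $(\sqrt2-1)/3$ and $(\sqrt2-1)/2$. This proves the values found numerically in Ref. [1]. Uniform settings also make these two violations hardest to imitate. With $m$ settings, the two smallest probabilities sum to at most $2/m$, so $\max_{x\ne y}(w_x+w_y)\ge2m$.

For $C_3$, biased settings do better. Uniform settings require dependence $4\alpha/9$, while $\pi=(\frac14,\frac12,\frac14)$ requires $\alpha/2$.

## V. Discussion

The ladder inequalities contain everything that the data and a bound on $\mathcal M_{X:\Lambda}$ imply about the law of the response function. They also answer the question of Ref. [1] on continuous variables. Instruments and outcomes may lie in any Polish space. For a continuous treatment, we assume a Polish class of response functions with continuous evaluation.

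With three or more instrument values, our sharp bounds still require an optimization over $\mu$. It has three variables when $A,B$ are binary, and we have not reduced it to a list like Corollary 3.1. We have also not characterized the compatible laws $\mu$ under a bound on mutual information, or treated sampling error. The 25 conditions of Corollary 2.1 are expectations of Lipschitz functions of $p(a,b|X)$, which makes them a natural starting point for statistical inference.
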